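# A PARAMETER-FREE AUTOMATIC METHOD FOR GENERATING RANDOM VARIATES WITH A PÓLYA CHARACTERISTIC FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give one algorithm that generates an exact random variate $X$ from any Pólya characteristic function $\phi$, using values of $\phi$ and no other information. With exact real arithmetic, its expected time is $O(1+E\log(2+|\log|X||))$. Devroye's automatic method needs five known parameters, and the bound on the tail of its running time is of order $\log n/n$. On the same classes, and without the parameters, we obtain a doubly exponentially small tail. On a sequence of these classes, the worst-case expected number of evaluations is asymptotically optimal among all exact algorithms, including the leading constant. The doubly exponential form of the tail is optimal among algorithms that use $\phi$ only through linear comparisons. An application to sums is included.

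**Key words.** random variate generation, characteristic functions, Pólya's criterion, dithering, acceptance-complement method, expected time complexity, lower bounds

**AMS subject classification.** Primary 65C10

## 1. Introduction

Suppose that a subprogram returns the value $\phi(t)$ of a characteristic function at any real $t$, and that we want a random variate $X$ with exactly this characteristic function. We work in the model of Devroye (1986a). Real numbers are stored exactly, and independent uniform $[0,1]$ variates are available. A call of the subprogram takes one unit of time, as does each arithmetic operation, comparison, truncation, logarithm, power or cosine. A method is *automatic* if it sees $\phi$ only through the subprogram. We write $N$ for the number of calls, and $\lg$ for $\log_2$.

Let $\mathcal P$ be the class of even continuous functions $\phi$ that are convex on $[0,\infty)$, with $\phi(0)=1$ and $\phi(\infty)=0$. For every $\phi\in\mathcal P$ there is a random variable $Z\in(0,\infty)$ such that

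$$\phi(t)=E(1-|t|/Z)_+ . \tag{1.1}$$

Consequently $\phi$ is the characteristic function of $Y/Z$, where $Y$ is independent of $Z$ and has density $(1-\cos y)/(\pi y^2)$ (Pólya (1949), Dugué and Girault (1955)).

The obvious approach is to return $Y/Z$, as in Devroye (1984). This requires a generator for $Z$, whose distribution function $1-\phi(t)+t\phi'(t+)$ involves a derivative and must still be inverted. The rejection methods of Devroye (1981) and Barabesi and Pratelli (2015) require values of the density, and hence of an inversion integral. Devroye (1986b, §XIV.3) replaces the integral by quadrature, with error bounds that call for moments of $X$, whereas $E|X|=\infty$ throughout $\mathcal P$.

The closest earlier work is the automatic method of Devroye (1986a). It applies to the classes $M_\theta$, $\theta=(A,B,C,\alpha,\beta)$, of all $\phi\in\mathcal P$ with

$$\phi(t)\le At^{-1-\alpha},\qquad 1-\phi(t)\le Bt^\beta\quad(t>0),\qquad \frac1\pi\int_0^\infty\phi=C,$$

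where $\alpha,\beta\in(0,1]$. All five parameters must be supplied, and $C$ must be exact. His Lemma 8.6 gives the tail bound $O(\log n/n)$, and his Remark 8.2 outlines why the expected time is infinite in general. We know of no earlier automatic method shown to have finite expected time on these classes.

Put

$$\ell(x)=\lg(x+2)+2\lg\lg(x+2),\qquad x\ge0 .$$

We prove the following.

(i) A single algorithm with no parameters is exact on all of $\mathcal P$. Its time is $O(N)$, and
$$E(N)\le E\,\ell(|\lg|X||)+c$$
for a universal constant $c$ (Theorem 5.1).

(ii) On $M_\theta$, the same algorithm satisfies
$$P(N>n)\le (A+B+8)\,2^{-\beta\,2^{n/12}/32},\qquad n\ge0 .$$

(iii) There are classes $M_\theta$, indexed by $K\to\infty$, on which it has $E(N)\le(1+o(1))\lg K$. Every exact algorithm has worst-case $E(N)\ge\lg K-5$ on them, even if it is given $\theta$ (Theorem 6.1).

(iv) On one fixed $M_\theta$, every exact algorithm that uses $\phi$ only through linear comparisons has a worst-case running-time tail of at least $\exp(-cn2^n)$ (Theorem 6.2). Devroye's algorithm and ours are both of this type.

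We never generate $Z$ or approximate the density of $X$. Instead we sample a rounding of $Z$ to a randomly shifted geometric grid (§2). The mesh is chosen so that the rescaled rounding error has exactly the law of $|Y|$ (§3). A fine grid is expensive to search, so we guess the relevant part of it in advance, and a wrong guess sends us to a coarse grid (§4). The analysis is in §5, the lower bounds are in §6, and §7 treats sums.

Several ingredients are borrowed. A random shift that makes the rounding error independent of the input is the dithering of Roberts (1962). A random mesh is used to shape that error by Wilson (2000) and Hegazy and Li (2022), in settings where the input is known. The treatment of wrong guesses is an instance of the acceptance-complement method of Kronmal and Peterson (1981); see also Devroye (2026). The search in Lemma 4.1 is due to Bentley and Yao (1976). The proof of Theorem 6.1 hides one of many geometric scales, as Chewi et al. (2022) do for log-concave densities.

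## 2. Inequalities for convex characteristic functions

Throughout §§2–5, $\phi\in\mathcal P$, $Z$ is as in (1.1), and $U,V$ are independent and uniform on $(0,1)$. For $q>1$ and $s>0$, define

$$G_q(s)=\frac{q\phi(s)-\phi(qs)}{q-1}.$$

One value of $G_q$ costs two evaluations of $\phi$. Let $\Lambda_q$ be the hat function that vanishes outside $(1/q,q)$, equals 1 at 1, and is linear on $[1/q,1]$ and on $[1,q]$.

**LEMMA 2.1.** *The function $G_q$ is continuous and nonincreasing, with limits 1 at 0 and 0 at $\infty$. Moreover,*

$$\phi(s)\le G_q(s)\le P(Z>s),\qquad G_q(s/q)-G_q(s)=E\Lambda_q(s/Z).$$

*If $q\le2$, then $G_q(2s)\le G_2(s)\le G_q(s)$.*

*Proof.* By (1.1), $G_q(s)=E\gamma_q(s/Z)$, where

$$\gamma_q(v)=\min\Big(1,\frac{q}{q-1}(1-v)_+\Big).$$

This function equals 1 on $(0,1/q]$, vanishes on $[1,\infty)$, and is linear in between. Hence $(1-v)_+\le\gamma_q(v)\le I_{[v<1]}$ and $\gamma_q(v/q)-\gamma_q(v)=\Lambda_q(v)$. For $q\le2$ we also have $\gamma_q(2v)\le I_{[v<1/2]}\le\gamma_2(v)\le\gamma_q(v)$. Take expectations, using dominated convergence for the continuity and the limits. ∎

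**LEMMA 2.2 (rounding).** *Let $T$ be the smallest point $t$ of the grid $\{q^{j+V}:j\in\mathbb Z\}$ with $G_q(t)\le U$. Then $1/T$ is distributed as $R/Z$, where $R$ is independent of $Z$ and has density $\Lambda_q(r)/(r^2\ln q)$.*

*Proof.* Given $V$, the grid point $t$ is selected with probability $G_q(t/q)-G_q(t)=E\Lambda_q(t/Z)$. Sum over $j$, integrate over $V$, and substitute $t=q^{j+v}$. This shows that $T$ has density $E\Lambda_q(t/Z)/(t\ln q)$.

Thus $T$ is distributed as $ZR'$, where $R'$ is independent of $Z$ with density $\Lambda_q(r)/(r\ln q)$. The density of $R=1/R'$ is $\Lambda_q(1/r)/(r\ln q)$. Finally, $r\Lambda_q(1/r)=\Lambda_q(r)$, since both sides are piecewise linear with the same knots and the same values there. ∎

To locate $T$ roughly, we use

$$J_0=\min\{j\in\mathbb Z:\phi(2^j)\le U\},\qquad J=\min\{j\in\mathbb Z:G_2(2^j)\le U\},\qquad D=J-J_0 .$$

**LEMMA 2.3.** *We have $D\ge0$, and $P(D>d)\le2^{1-d}$ for every integer $d\ge0$.*

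*Proof.* The first claim follows from $G_2\ge\phi$. If $D>d$, then $\phi(2^j)\le U<G_2(2^{j+d})$ for some $j$. By Lemma 2.1 and (1.1),

$$G_2(2^{j+d})-\phi(2^j)\le E\Big(\frac{2^j}{Z}\,I_{[2^j/Z<2^{-d}]}\Big).$$

For fixed $Z$, the integrands form a geometric series in $j$ with sum at most $2^{1-d}$. ∎

## 3. A representation for the density

We now write the density of $|Y|$ as a mixture of rescaled densities of the kind found in Lemma 2.2. For $m\ge0$ and $i\in\mathbb Z$, put

$$h_m=2^{-m}\ln2,\qquad q_m=e^{h_m},\qquad y_{m,i}=q_m^{\,i}.$$

The $y_{m,i}$ are the *nodes of level $m$*. Each level contains the previous one, and all levels contain the integer powers of 2.

Let $\kappa(y)=1-\cos y$. At a node $y$ of level $m$, set

$$p_m(y)=\begin{cases}\min\{\kappa(x):y/q_m\le x\le yq_m\},&y\ge2^{-m},\\ 0,&y<2^{-m}.\end{cases}$$

Extend $p_m$ to $(0,\infty)$ by linear interpolation, and let $p_{-1}=0$. Define

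$$d_{m,i}=p_m(y_{m,i})-p_{m-1}(y_{m,i}),\qquad w_{m,i}=\frac{2h_md_{m,i}}{\pi y_{m,i}} .$$

The minimum of $\kappa$ over an interval is 0 if the interval contains a multiple of $2\pi$, and is attained at an endpoint otherwise. Each $w_{m,i}$ can therefore be computed in constant time. These numbers do not depend on $\phi$.

**LEMMA 3.1.**

(i) *The $w_{m,i}$ are nonnegative and sum to 1, and for all $y>0$,*

$$\frac{2(1-\cos y)}{\pi y^2}=\sum_{m,i}w_{m,i}\,\frac{y_{m,i}\Lambda_{q_m}(y/y_{m,i})}{h_my^2}. \tag{3.1}$$

(ii) *We have $w_{m,i}=0$ unless $i$ belongs to $\mathcal I_m=\{i:-m2^m\le i<(m+3)2^m\}$, a set of size $n_m=(2m+3)2^m$.*

(iii) *For $m\ge7$, $w_{m,i}\le4^{-m}$.*

*Proof.* Let $y=y_{m,i}$ with $m\ge1$, and write $q=q_m$. The value $p_{m-1}(y)$ is a convex combination of values of $p_{m-1}$ at nodes $y'\in\{y/q,y,yq\}$ of level $m-1$. For each such $y'$,

$$[y/q,\,yq]\subseteq[y'/q^2,\,y'q^2]\subseteq[y/q^3,\,yq^3]. \tag{3.2}$$

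If $y\ge2^{-m}$, the first inclusion gives $p_{m-1}(y)\le p_m(y)$. If $y<2^{-m}$, both values are 0. So $d_{m,i}\ge0$, and this is obvious for $m=0$.

Now let $y>0$ be arbitrary. The difference $p_m-p_{m-1}$ is linear between consecutive nodes of level $m$, so

$$p_m(y)-p_{m-1}(y)=\sum_i d_{m,i}\Lambda_{q_m}(y/y_{m,i}).$$

By continuity of $\kappa$, $p_m(y)\to\kappa(y)$. Summing over $m$ and multiplying by $2/(\pi y^2)$ gives (3.1). Its left side is the density of $|Y|$. The fraction on its right side is the density of $y_{m,i}R$, with $R$ as in Lemma 2.2 for $q=q_m$. Integration shows that the weights sum to 1.

For (ii), note that $0\le d_{m,i}\le p_m(y_{m,i})$. The upper bound vanishes when $y_{m,i}<2^{-m}$. It also vanishes when $y_{m,i}\ge2^{m+3}$, because the defining interval then has length at least $2h_my_{m,i}\ge16\ln2>2\pi$.

For (iii), again put $y=y_{m,i}$ and $q=q_m$. If $y\ge2^{1-m}$, the nodes $y'$ in (3.2) are at least $2^{1-m}$. Since $|\kappa'|\le1$, the second inclusion gives $p_{m-1}(y)\ge\kappa(y)-y(q^3-1)$. As $p_m(y)\le\kappa(y)$, we obtain

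$$d_{m,i}\le y(q^3-1).$$

If $y<2^{1-m}$, the same bound follows from $d_{m,i}\le y^2/2\le y2^{-m}$. For $m\ge7$ we conclude that

$$w_{m,i}\le\frac2\pi h_m(e^{3h_m}-1)\le\frac{6.1}{\pi}h_m^2<4^{-m}. \qquad ∎$$

Let $T_m$ be the variable $T$ of Lemma 2.2 for $q=q_m$. All the $T_m$ are built from the same pair $(U,V)$.

**LEMMA 3.2.** *Let $(L,I)$ be independent of $(U,V)$, with $P(L=m,I=i)=w_{m,i}$. Then $y_{L,I}/T_L$, multiplied by an independent fair sign, has characteristic function $\phi$.*

*Proof.* Given $(L,I)=(m,i)$, the ratio is distributed as $y_{m,i}R/Z$ by Lemma 2.2. By (3.1), its unconditional law is that of $|Y|/Z$. ∎

## 4. The algorithm

The integers $J_0$ and $D$ are found by unbounded search.

**LEMMA 4.1 (Bentley and Yao (1976)).** *An unknown integer $j$ can be found with at most $\ell(|j|)+7$ tests of the form "$j\le x$", $x\in\mathbb Z$, and constant work per test.*

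*Proof.* One test decides whether $j\ge1$. Put $j'=j$ if so, and $j'=1-j$ if not. Let $r=\max(1,\lceil\lg j'\rceil)$ and $a=\lceil\lg r\rceil$. Testing $j'\le2^{2^e}$ for $e=0,1,\dots$ finds $a$ in $a+1$ tests. Bisection then finds $r$ in $a$ tests and $j'$ in $r$ tests. The total is $r+2a+2$, where $r\le\lg(|j|+2)+1$ and $a\le\lg\lg(|j|+2)+2$. ∎

Once $J$ is known, number the points of the shifted grid of level $m$ as

$$t_{m,j}=2^{J-1}q_m^{\,j+V},\qquad j\in\mathbb Z .$$

Lemma 2.1 gives

$$G_{q_m}(2^{J-1})\ge G_2(2^{J-1})>U\ge G_2(2^J)\ge G_{q_m}(2^{J+1}).$$

Hence, for every $m$, $T_m=t_{m,j_m}$ for some index $j_m$ in the window

$$W_m=\{0,1,\dots,2^{m+1}\}.$$

Also, $j_m\le j$ if and only if $G_{q_m}(t_{m,j})\le U$.

Bisection over $W_m$ would take about $m$ tests. To reduce this to $O(\log m)$, define for $m\ge7$

$$\nu_m=\frac{6}{m(m-1)},\qquad b_m=\Big\lfloor\frac{\nu_m2^m}{2m+3}\Big\rfloor,\qquad a_{m,i}=\frac{w_{m,i}n_mb_m}{\nu_m}.$$

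The expression inside the floor equals $768/714$ at $m=7$ and increases with $m$, so $b_m\ge1$. By Lemma 3.1, $0\le a_{m,i}\le1$.

Split $W_m$ into $b_m$ *blocks* of consecutive integers whose sizes differ by at most one. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, each block has size at most

$$\frac{(2^{m+1}+1)\,m(m-1)(2m+3)}{3\cdot2^m}+1\le2m^3. \tag{4.1}$$

Two tests, at the ends of a block, decide whether it contains $j_m$.

**A1.**

1. [*Scale.*] Generate $U$ and $V$. Find $J_0$ by Lemma 4.1, using the tests $\phi(2^j)\le U$. Find $D$ in the same way, using the tests $G_2(2^{J_0+d})\le U$. Set $J\leftarrow J_0+D$.
2. [*Guess.*] Generate independent uniform variates $U_1,U_2$, and set $m\leftarrow\lceil6/U_1\rceil$. Independently choose $i$ uniformly from $\mathcal I_m$, and a block $W$ uniformly from the $b_m$ blocks of $W_m$.
3. [*Complement.*] IF $U_2>a_{m,i}$ OR $j_m\notin W$, THEN draw a new pair $(m,i)$ with $m\le6$, with probabilities proportional to $w_{m,i}$, and set $W\leftarrow W_m$.
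4. [*Refinement.*] Find $j_m$ in $W$ by bisection.
5. EXIT with $X\leftarrow\pm\,y_{m,i}/t_{m,j_m}$, using an independent fair sign.

Step 3 uses a fixed table of $n_0+\dots+n_6=1665$ weights. Their sum is positive because $w_{0,0}>0$.

**LEMMA 4.2.** *For every $\phi\in\mathcal P$, Algorithm A1 halts almost surely, and $X$ has characteristic function $\phi$.*

*Proof.* The integers $J_0$ and $D$ are finite, so all searches end. Let $(L,I)$ be the value of $(m,i)$ after step 3. Condition on $(U,V)$, which fixes every $j_m$.

Step 2 chooses level $m\ge7$ with probability $\nu_m$, and exactly one of the $b_m$ blocks contains $j_m$. Thus a pair $(m,i)$ with $m\ge7$ and $i\in\mathcal I_m$ is proposed and retained with conditional probability

$$\nu_m\cdot\frac1{n_m}\cdot\frac1{b_m}\cdot a_{m,i}=w_{m,i}.$$

The remaining probability is $\sum_{m\le6}\sum_iw_{m,i}$. Step 3 therefore gives each pair with $m\le6$ conditional probability $w_{m,i}$ as well. So $(L,I)$ has law $(w_{m,i})$ and is independent of $(U,V)$. Lemma 3.2 applies. ∎

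## 5. Analysis of the running time

The performance depends on $\phi$ through

$$\tau(x)=1-\phi(2^{-x})+\phi(2^x),\qquad x\ge0 .$$

**THEOREM 5.1.** *For every $\phi\in\mathcal P$, Algorithm A1 is exact, and its time is at most a universal constant times $N$. There is a universal constant $c$ such that*

$$E(N)\le E\,\ell(|\lg|X||)+c\qquad\text{and}\qquad E(N)\le\ell\Big(\int_0^\infty\tau\Big)+c, \tag{5.1}$$

*where the right sides may be infinite. For every $n\ge0$, with $x_n=2^{n/12}/16$,*

$$P(N>n)\le\tau(x_n)+8\cdot2^{-x_n/2}. \tag{5.2}$$

*In particular, $P(N>n)\le(A+B+8)2^{-\beta x_n/2}$ for $\phi\in M_\theta$.*

*Proof.* Exactness is Lemma 4.2. The searches use constant work per test, and everything else takes constant time.

Step 1 uses at most $\ell(|J_0|)+7+2(\ell(D)+7)$ evaluations, and step 3 uses at most 4. Step 4 uses at most $L+2$ tests if $L\le6$, and at most $3\lg L+2$ tests if $L\ge7$, by (4.1). Both numbers are at most $3\lg(L+2)+2$. Hence

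$$N\le\ell(|J_0|)+2\ell(D)+6\lg(L+2)+29. \tag{5.3}$$

By Lemma 3.1, for $m\ge7$,

$$P(L\ge m)\le\sum_{k\ge m}(2k+3)2^{-k}=(2m+5)2^{1-m}. \tag{5.4}$$

Let $S=\inf\{t>0:\phi(t)\le U\}$. Then

$$J_0=\lceil\lg S\rceil,\qquad P(S>t)=\phi(t),\qquad P(|\lg S|>x)=\tau(x).$$

The function $\ell$ is positive, increasing and concave, and therefore subadditive. By (5.3), (5.4) and Lemma 2.3,

$$E(N)\le E\,\ell(|\lg S|)+c'$$

for a universal $c'$. Jensen's inequality gives the second bound in (5.1).

By (1.1), $S$ is distributed as $U'Z$, with $U'$ uniform and independent of $(Y,Z)$. Now

$$|\lg(U'Z)|\le\big|\lg|Y/Z|\big|+\big|\lg|U'Y|\big| .$$

The last term has a finite mean that does not depend on $\phi$. Subadditivity gives the first bound in (5.1).

For (5.2), write $x=x_n$. We may assume $x\ge6$, since otherwise the bound exceeds 1. The inequality $2\lg u\le u+1$ gives $\ell(v)\le2\lg(v+2)+1$. Thus (5.3) implies

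$$N\le12\lg\big(\max(|J_0|,D,L)+2\big)+32 .$$

If $N>n$, the maximum exceeds $2^{4/3}x-2\ge x+1$. We have

$$P(|J_0|>x+1)\le\tau(x),\qquad P(D>x+1)\le2^{1-x},\qquad P(L>x+1)\le(2x+7)2^{-x}.$$

Since $(2x+9)2^{-x}\le8\cdot2^{-x/2}$ for $x\ge6$, this proves (5.2). The last claim follows from $\tau(x)\le B2^{-\beta x}+A2^{-(1+\alpha)x}$. ∎

The numerical constants have not been optimized.

*Example 5.1.* For the stable law with $\phi(t)=\exp(-|t|^a)$, $0<a\le1$, the integral $\int\tau$ is a constant multiple of $1/a$. Hence $E(N)\le\ell(1/a)+O(1)$. In Example 7.1 of Devroye (1986a), the expected number of outer iterations alone is of order $a^{-2}$.

*Example 5.2.* The functions $(1+|t|^a)^{-1}$, $0<a\le1$, and $1/\ln(e+|t|)$ belong to $\mathcal P$. They are not integrable, so they lie in no $M_\theta$. By (5.2), $N$ has a doubly exponentially small tail for the first and an exponentially small tail for the second.

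## 6. Lower bounds

Here an algorithm may depend on $\theta$ and may compute arbitrary measurable functions. Once its uniform variates are fixed, its run is determined by the values of $\phi$ that it receives. We first show that the coefficient of $\lg(x+2)$ in $\ell$ cannot be lowered.

**THEOREM 6.1.** *For every integer $K\ge32$ there is a $\theta$, with $\alpha=\beta=B=1$, such that:*

(i) *every algorithm that is exact on $M_\theta$ has $E(N)\ge\lg K-5$ for some $\phi\in M_\theta$;*

(ii) *Algorithm A1 has $E(N)\le\lg K+3\lg\lg K+c$ for all $\phi\in M_\theta$, with $c$ universal.*

*Proof.* Put $\rho=16K^2$ and $\delta=1/(K(2K+1))$. Let $t_0=0$ and $t_i=\rho^i$ for $1\le i\le2K+1$. For $1\le j\le K$, let $\phi_j$ be even, linear between consecutive $t_i$, and zero beyond $t_{2K+1}$, with

$$\phi_j(t_i)=(2K+1-i)\delta+(1-1/K)I_{[i<j]} .$$

Its integral over $[0,\infty)$ is a constant plus $(1-1/K)(t_{j-1}+t_j)/2$, so the parameter $C$ would reveal $j$. We cancel this dependence at a hidden place. For $K<r\le2K$, obtain $\phi_{j,r}$ from $\phi_j$ by lowering the value at the knot $t_r$ by

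$$\frac{(1-1/K)(t_{j-1}+t_j)}{t_{r+1}-t_{r-1}}\le\frac{2}{\rho^2-1}\le\frac\delta2 .$$

All the $\phi_{j,r}$ have the same integral over $[0,\infty)$, which we call $\pi C$. Their drops between consecutive knots lie in $[\delta/2,1]$, while the lengths of consecutive intervals grow by a factor of at least $\rho-1\ge2/\delta$. So they are convex on $[0,\infty)$. They belong to $M_\theta$ with $A=\rho^{4K+2}$ and $\alpha=\beta=B=1$.

On this class,

$$\int_0^\infty\tau\le\int_0^\infty\big(2^{-x}+\min(1,A4^{-x})\big)\,dx=O(K\log K).$$

Part (ii) follows from (5.1).

For (i), consider the disjoint sets $E_j=\{x:\rho^{-j-1/2}\le|x|<\rho^{-j+1/2}\}$. By (1.1), $P(Z=t)$ is $t$ times the jump of $\phi'$ at $t$. Under $\phi_{j,r}$, therefore,

$$P(Z=t_j)\ge1-\frac1K-\frac1{\rho-1}\ge1-\frac2K .$$

The density of $|Y|$ is at most $\pi^{-1}\min(1,4/y^2)$. So $|Y|$ lies outside $[\rho^{-1/2},\rho^{1/2})$ with probability at most $5/(4\pi K)<1/K$. An exact algorithm run on $\phi_{j,r}$ must thus have

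$$P(X\in E_j)\ge1-3/K. \tag{6.1}$$

Fix the uniform variates, and run the algorithm on each unmodified $\phi_j$, allowing at most $n$ evaluations. A query with $|t|\in[t_{i-1},t_i]$ has one answer for all $j<i$, one for all $j>i$, and possibly a third for the single value $j=i$. Queries beyond $t_{2K+1}$ always return 0. The maximal number $s_n$ of distinct runs thus satisfies $s_0=1$ and $s_n\le2s_{n-1}+1$, so $s_n<2^{n+1}$. Each run has at most one output. Hence fewer than $2^{n+1}$ values of $j$ lead to an output in $E_j$.

The truncated run on $\phi_{j,r}$ equals that on $\phi_j$ unless the latter makes a query with $|t|\in(t_{r-1},t_{r+1})$. For each $j$, this happens for at most $2n$ values of $r$. Choose $(j,r)$ uniformly and average over the uniform variates. We get

$$P(N\le n,\ X\in E_j)\le\frac{2^{n+1}+2n}{K}\le\frac{3\cdot2^n}{K}.$$

With (6.1), this gives $P(N>n)\ge1-6\cdot2^n/K$. Summing over $0\le n<n^*=\lfloor\lg(K/6)\rfloor$, we find that the average of $E(N)$ over $(j,r)$ is at least $n^*-1\ge\lg K-5$. ∎

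We turn to the tail. Call an algorithm a *comparison algorithm* if values of $\phi$ are used only in tests

$$a_1\phi(s_1)+\dots+a_k\phi(s_k)\le a_0 .$$

The points, the coefficients and the output may depend on the uniform variates and on the outcomes of earlier tests. Let $N^*$ be the larger of the number of evaluations and the number of such tests. Algorithm A1 is a comparison algorithm with $N^*=N$. The algorithm of Devroye (1986a) is also a comparison algorithm.

**THEOREM 6.2.** *Let $\theta=(16,1,5/(4\pi),1,1)$. There is a universal constant $c$ such that every comparison algorithm that is exact on $M_\theta$ satisfies*

$$\sup_{\phi\in M_\theta}P(N^*>n)\ge\exp(-cn2^n),\qquad n\ge1 .$$

*Proof.* For $2\le z\le3$, let

$$\phi_z(t)=\frac12\Big(1-\frac{|t|}z\Big)_++\frac{z-1}6(1-|t|)_++\frac{4-z}6\Big(1-\frac{|t|}4\Big)_+ .$$

Here $1\le Z\le4$ and $\int_0^\infty\phi_z=E(Z)/2=5/4$, so $\phi_z\in M_\theta$. Its density $f_z$ is the corresponding mixture of the densities $(1-\cos ax)/(\pi ax^2)$, $a=z,1,4$.

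Let $k\ge1$ be an integer, and take $z$ and $z'=z+1/k$ in $[2,3]$, with midpoint $\bar z$. Changing the two variable weights contributes at most $1/(3k)$ to the $L_1$ distance. Changing the factor $1/z$ to $1/z'$ contributes at most $1/(4k)$. Therefore

$$\int|f_z-f_{z'}|\ge\frac1{6\pi}\int_{-\infty}^{\infty}\frac{|\cos zx-\cos z'x|}{x^2}\,dx-\frac1k .$$

For $1\le x\le k$,

$$|\cos zx-\cos z'x|=2|\sin\bar zx|\sin\frac{x}{2k}\ge\frac{2x}{\pi k}\sin^2\bar zx .$$

Integration by parts gives $\int_1^kx^{-1}\sin^2(\bar zx)\,dx\ge\frac12\ln k-\frac14$. It follows that

$$\frac12\int|f_z-f_{z'}|\ge\frac1k\Big(\frac{\ln k}{60}-1\Big). \tag{6.2}$$

Run the algorithm for $z_i=2+i/k$, $0\le i\le k$, with the same uniform variates, and call the outputs $X_i$. Fix these variates, and cut each run just before $N^*$ would exceed $n$. The truncated algorithm is a binary tree with fewer than $2^n$ tests, each involving at most $n$ points.

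After multiplication by $z$, a test asks whether a continuous function of $z$ is nonpositive. This function is piecewise quadratic with at most $n+1$ pieces. The outcome thus changes at most $2(n+1)$ times along $z_0,\dots,z_k$. Consequently the truncated runs for $z_{i-1}$ and $z_i$ differ for at most $2(n+1)2^n$ values of $i$. If two truncated runs agree and are not cut, their outputs agree.

Let $\varepsilon$ be the supremum in the theorem. The left side of (6.2) is a total variation distance, so

$$\frac{\ln k}{60}-1\le\sum_{i=1}^kP(X_{i-1}\ne X_i)\le2(n+1)2^n+k\varepsilon .$$

Taking $k=\lceil\exp(120(n+1)2^n+120)\rceil$ gives $\varepsilon\ge1/k$. ∎

*Remark 6.1.* Theorem 6.2 matches the doubly exponential form of the bound on $M_\theta$, but not the constant $1/12$. It says nothing about algorithms that use the values of $\phi$ nonlinearly. We have not determined whether such an algorithm can have bounded $N$ on $M_\theta$.

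## 7. Sums of independent variables

The sum of $k$ independent copies of $X$ has characteristic function $\phi^k$. This belongs to $\mathcal P$, and one of its values costs one evaluation of $\phi$. So A1 applies directly.

Devroye (1986a, §9) obtains a tail bound of order $\log n/n$, uniformly in $k$. He assumes that $\phi\in M_\theta$, that $1-\phi(t)\sim at^b$ at 0, and that the parameters of $\phi^k$ are known. We need weaker conditions and none of their constants. Define

$$\sigma_k=\min\{2^j:j\in\mathbb Z,\ \phi^k(2^j)\le1/2\}.$$

**A2.** [*Set-up, once for each $k$.*] Find $\sigma_k$ by Lemma 4.1.
[*Generator.*] Apply A1 to $t\mapsto\phi^k(\sigma_kt)$, and divide the result by $\sigma_k$.

**THEOREM 7.1.** *For every $\phi\in\mathcal P$, Algorithm A2 generates the sum exactly. Put $\psi=1-\phi$, and suppose that for some positive $A,B,\beta,\gamma,t_0$,*

$$\phi(t)\le At^{-\gamma}\quad(t>0),\qquad \psi(st)\le Bs^\beta\psi(t)\quad(0<s\le1,\ 0<t\le t_0). \tag{7.1}$$

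*Then the set-up takes time $O(\log\log k)$ as $k\to\infty$. There are $c_1,c_2>0$, depending only on $\phi$, such that the generator satisfies*

$$\sup_kP(N>n)\le c_1\exp(-c_22^{n/12}),\qquad n\ge0 .$$

*In particular, its expected time is bounded in $k$.*

By Potter's bounds (Bingham, Goldie and Teugels (1987, Theorem 1.5.6)), the second condition in (7.1) holds whenever $\psi$ is regularly varying at 0 with positive index. This includes the case $\psi(t)\sim at^b$.

*Proof.* Exactness follows from Lemma 4.2. Write $\sigma=\sigma_k$. From $\phi^k(\sigma)\le1/2<\phi^k(\sigma/2)$ we get $k\psi(\sigma)\ge1/2$ and $k\psi(\sigma/2)\le\ln2$. Since $\psi$ is concave on $[0,\infty)$ and vanishes at 0,

$$1/2\le k\psi(\sigma)\le2 .$$

Also $\sigma_k\to0$, because $\phi(t)<1$ for $t>0$. Take $k\ge2$ so large that $\sigma\le t_0$. For $0<s\le1$,

$$1-\phi^k(\sigma s)\le k\psi(\sigma s)\le2Bs^\beta .$$

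For $1\le s\le t_0/\sigma$, (7.1) gives $k\psi(\sigma s)\ge s^\beta/(2B)$. Hence

$$\phi^k(\sigma s)\le\phi^{k-1}(\sigma s)\le\exp(-s^\beta/(4B))\le c_3s^{-\gamma}.$$

For $s>t_0/\sigma$, the same bound at $t_0/\sigma$ gives

$$\phi^k(\sigma s)\le\phi^{k-1}(t_0)\,\phi(\sigma s)\le c_3(t_0/\sigma)^{-\gamma}A(\sigma s)^{-\gamma}=c_3At_0^{-\gamma}s^{-\gamma}.$$

Thus the function $\tau$ belonging to $\phi^k(\sigma\,\cdot)$ is at most $c_42^{-\min(\beta,\gamma)x}$, with $c_4$ independent of $k$. The finitely many remaining $k$ are covered by enlarging $c_4$, since $\phi^k\le\phi$ and $1-\phi^k\le k\psi$. Now apply (5.2).

Finally, for large $k$ we have $\sigma\le t_0$ and $1/(2k)\le\psi(\sigma)\le B(\sigma/t_0)^\beta$. So $|\lg\sigma_k|=O(\log k)$, and Lemma 4.1 gives the set-up time. ∎

## References

[1] L. BARABESI AND L. PRATELLI, *Universal methods for generating random variables with a given characteristic function*, J. Stat. Comput. Simul., 85 (2015), pp. 1679–1691.

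[2] J. L. BENTLEY AND A. C. YAO, *An almost optimal algorithm for unbounded searching*, Inform. Process. Lett., 5 (1976), pp. 82–87.

[3] N. H. BINGHAM, C. M. GOLDIE AND J. L. TEUGELS, *Regular Variation*, Cambridge Univ. Press, Cambridge, 1987.

[4] S. CHEWI, P. GERBER, C. LU, T. LE GOUIC AND P. RIGOLLET, *The query complexity of sampling from strongly log-concave distributions in one dimension*, Proc. Conference on Learning Theory, 2022; arXiv:2105.14163.

[5] L. DEVROYE, *The computer generation of random variables with a given characteristic function*, Comput. Math. Appl., 7 (1981), pp. 547–552.

[6] L. DEVROYE, *Methods for generating random variates with Pólya characteristic functions*, Statist. Probab. Lett., 2 (1984), pp. 257–261.

[7] L. DEVROYE, *An automatic method for generating random variates with a given characteristic function*, SIAM J. Appl. Math., 46 (1986a), pp. 698–719.

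[8] L. DEVROYE, *Non-Uniform Random Variate Generation*, Springer-Verlag, New York, 1986b.

[9] L. DEVROYE, *The acceptance-complement method revisited*, arXiv:2607.21275, 2026.

[10] D. DUGUÉ AND M. GIRAULT, *Fonctions convexes de Pólya*, Publ. Inst. Statist. Univ. Paris, 4 (1955), pp. 3–10.

[11] M. HEGAZY AND C. T. LI, *Randomized quantization with exact error distribution*, Proc. IEEE Information Theory Workshop, 2022.

[12] R. A. KRONMAL AND A. V. PETERSON, *A variant of the acceptance-rejection method for computer generation of random variables*, J. Amer. Statist. Assoc., 76 (1981), pp. 446–451.

[13] G. PÓLYA, *Remarks on characteristic functions*, Proc. Berkeley Symposium on Mathematical Statistics and Probability, Univ. California Press, Berkeley, 1949, pp. 115–123.

[14] L. G. ROBERTS, *Picture coding using pseudo-random noise*, IRE Trans. Inform. Theory, 8 (1962), pp. 145–154.

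[15] D. B. WILSON, *Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP)*, in Monte Carlo Methods, Fields Inst. Commun. 26, Amer. Math. Soc., Providence, RI, 2000.
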